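\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\conv}{\operatorname{conv}}

\title{The Price of Averaging: Tight All-Size Guarantees for GCN-Based Index Policies in Assortment Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Gao, Jasin and Wang (2025) rank products with a graph convolutional network (GCN) and offer the best feasible prefix of the ranking. For the unconstrained multinomial logit model, they show that one network makes this policy optimal at every catalog size. We determine what their softmax architecture can guarantee at every size when at most $C$ products may be offered. We allow any finite depth and width and arbitrary continuous messages. With one customer type, the best competitive ratio is exactly $2/(1+\sqrt{5-4/C})$, which decreases to the inverse golden ratio. With $K\ge2$ types it is exactly $1/C$, the guarantee of offering the best single product. Both values are attained by closed-form indices. The reason is a padding theorem: adding cheap products to a catalog can drive every pooled state of the network exactly to a value fixed in advance. We also show that a few extra rankings help a great deal. For any fixed number $H$ of rankings and $H<K<C$, the best ratio is $\Theta(K^{-1}(K/C)^{1/H})$. In particular, a second ranking raises $1/C$ to $\Theta(1/\sqrt{KC})$ when $2<K<C$.
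\end{abstract}

\section{Introduction}

A retailer with limited display space must choose a few products from a large catalog, often in a fraction of a second. A convenient way to do so is to score the products, sort them, and offer the best prefix that fits. \citet{li2025} obtain the scores from a graph convolutional network (GCN) and call the result the GCN-based index (GI) policy. In their experiments, a network trained on 20 products earns more than 85\% of the benchmark revenue on 2{,}000 products.

The appeal of a GCN is that the score of a product can depend on its competitors. However, the one case in which \citet{li2025} prove a guarantee for all sizes makes no use of this ability. That case is the unconstrained multinomial logit (MNL) model, where sorting by price is already optimal. They conjecture that the transfer from small to large instances extends to more general problems. We examine this in the worst case, under a single cardinality constraint, through three questions:
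\begin{enumerate}
\item \textit{Does the network's view of the rest of the catalog improve its guarantee over all sizes?}
\item \textit{What is the best such guarantee?}
\item \textit{How much is gained by producing several rankings instead of one?}
\end{enumerate}

The answer to the first question is no. In the implemented architecture, a product learns about its competitors only through finitely many averages over the catalog. We prove that cheap products can be added to any catalog so that all of these averages, in all layers, take values that depend only on the network (Theorem~\ref{thm:pad}). On such catalogs, the network scores each product in isolation.

For the second question we obtain exact values (Theorem~\ref{thm:one}). Let $C$ be the capacity. Under MNL, the best guarantee is
\begin{equation}\label{eq:rho}
\rho_C:=\frac{2}{1+\sqrt{5-4/C}},\qquad\text{the positive root of}\quad \rho+(1-1/C)\rho^2=1 .
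\end{equation}
Thus $\rho_2=\sqrt3-1$, and $\rho_C$ decreases to $(\sqrt5-1)/2\approx0.618$. Under the mixed MNL (MMNL) model with $K\ge2$ customer types, the best guarantee is $1/C$. These limits do not come from computational hardness. The first problem is solvable in polynomial time \citep{rss2010}, and the second has a fully polynomial approximation scheme for fixed $K$ \citep{desir2022}.

For the third question, we let the network output $H$ scores per product and keep the best prefix of any of the $H$ rankings. We determine the guarantee up to a factor that depends only on $H$ (Theorem~\ref{thm:many}). Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\caption{Best competitive ratio over all catalog sizes, with $K$ types, capacity $C$ and $H$ rankings.}\label{tab}
\begin{tabular}{ll}
\toprule
Regime & Best ratio\\
\midrule
$H=1$, $K=1$ & exactly $\rho_C$\\
$H=1$, $K\ge2$ & exactly $1/C$\\
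$H<K<C$ & between $1/9$ and $12H$ times $K^{-1}(K/C)^{1/H}$\\
$H\ge K$, $K<C$ & between $\rho_C/K$ and $1/K$\\
$K\ge C$, any $H$ & exactly $1/C$\\
\bottomrule
\end{tabular}
\end{table}

After reviewing related work, we state the model in Section~\ref{sec:model} and define the networks and policies in Section~\ref{sec:policy}. Section~\ref{sec:results} presents the results, and Section~\ref{sec:conc} discusses their scope. Proofs are in the appendix.

\subsection{Literature Review}

Three lines of work bear on our questions.

\textbf{Index policies for assortments.} Sorting by price is optimal for unconstrained MNL \citep{talluri2004}. Its guarantees for richer unconstrained models are studied by \citet{rstt2014} and \citet{berbeglia2020}. Under a cardinality constraint, the optimal MNL index of \citet{rss2010} involves the optimal revenue, and so depends on the whole catalog. The closest antecedent of our MNL index is due to \citet{goyal2023}. For a sequential stochastic version of the problem, they obtain the ratio $1/2$ with a test that amounts to thresholding $rv/(v+1/C)$, where $r$ is the price and $v$ the attraction value. We use the same functional form and similar threshold inequalities. In our setting, replacing $1/C$ by $\rho_C/C$ gives the ratio $\rho_C$, and we prove that this is best possible.

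\textbf{Test scores.} \citet{kleinberg2018} and \citet{sekar2021} study the selection of a team from individual scores. The latter obtain constant factors for a class of submodular objectives by scoring an item with the value of several copies of itself. Our multi-ranking policy starts from such a replication score and rounds it on shifted grids, a device familiar from \citet{hochbaum1985}. Assortment revenue is neither monotone nor submodular, and we show that with two customer types no single score achieves a constant factor.

\textbf{Neural networks across sizes.} \citet{xu2019} observe that mean aggregation sees only the distribution of its inputs. \citet{wagstaff2022} use a topological argument to show that continuous sum pooling needs a width that grows with the size of the set. \citet{adamday2024} and \citet{velickovic2025} show that averaging and softmax layers lose discriminating power asymptotically. \citet{nerem2026} prove limits on size-uniform approximation for Lipschitz networks with random features. Our padding theorem is in this spirit, but it fixes the states of all layers exactly. Exactness is needed here, because an arbitrarily small difference in scores can change a ranking.

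On the positive side, \citet{levin2025}, \citet{wittig2026} and \citet{qian2026} give conditions for transfer across sizes. \citet{sato2019} derive tight approximation ratios for graph networks from locality and symmetry. Neither obstacle is present in our hard instances: their graphs have diameter two, and the Weisfeiler--Lehman test separates all their nodes. To our knowledge, no tight all-size ratio was previously known for these networks in constrained assortment optimization.

\section{Model}\label{sec:model}

Write $[n]=\{1,\dots,n\}$. There are $K$ customer types, with proportions $\alpha_k>0$ that sum to one. A product is a point $z=(r,v_1,\dots,v_K)$ of $\mathcal Z=(0,\infty)^{K+1}$, where $r$ is its price and $v_k$ is its attraction value for type $k$. A \emph{catalog} is a list $z_1,\dots,z_N$ of products. The revenue of an assortment $S\subseteq[N]$ is
\[
R(S)=\sum_{k=1}^K\alpha_kR_k(S),\qquad R_k(S)=\frac{\sum_{j\in S}r_jv_{kj}}{1+\sum_{j\in S}v_{kj}} .
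\]
Given an integer capacity $C\ge1$, let $\OPT=\max_{|S|\le C}R(S)$. This is the problem of \citet{li2025} with the single linear constraint $\sum_jx_j\le C$.

We use three standard facts. The first two follow directly from the formula, and the third is due to \citet{talluri2004}.
\begin{itemize}
\item[(F1)] The numbers $R_k(S)-t$ and $\sum_{j\in S}v_{kj}(r_j-t)-t$ have the same sign.
\item[(F2)] For disjoint $S$ and $S'$, we have $R_k(S\cup S')\le R_k(S)+R_k(S')$. Also, $R_k(S)$ is at most the largest price in $S$.
\item[(F3)] For any $A\subseteq[N]$, some set $\{j\in A:r_j\ge t\}$ maximizes $R_k$ over the subsets of $A$.
\end{itemize}

\section{GCN-Based Policies}\label{sec:policy}

\subsection{Pooling Networks}

In the graph of \citet{li2025}, each product node is joined to the $K$ customer nodes and to the constraint node. We call these $K+1$ nodes \emph{hubs}. Products communicate only through the hubs, which leads to the following class.

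\begin{definition}[pooling network]\label{def:net}
A pooling network with $L$ rounds and $H$ heads computes states $s_l\in\mathbb R^{d_l}$ and indices $p_j^h\in\mathbb R$ by
\[
s_l=\frac1N\sum_{j=1}^N\varphi_l(z_j;s_1,\dots,s_{l-1})\quad(l\in[L]),\qquad
p_j^h=\psi_h(z_j;s_1,\dots,s_L,N)\quad(h\in[H]).
\]
Each $\varphi_l$ is continuous in $z$ for all fixed values of its other arguments. The readouts $\psi_h$ are arbitrary. The depth, the dimensions and the functions may depend on $\alpha$ and $C$, but not on the catalog.
\end{definition}

\begin{lemma}\label{lem:cover}
The following are pooling networks:
\begin{itemize}
\item[(a)] the softmax GCN implemented by \citet[Section 3.3]{li2025}, at test time, with any number of layers, any width and any weights;
\item[(b)] every two-layer member of their sum-aggregation family, which is the class used in their Theorem 2 and Corollary 1;
\item[(c)] any ensemble of $H$ such networks, viewed as one network with $H$ heads.
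\end{itemize}
\end{lemma}

\subsection{Inference Policy}

Each head sorts the catalog by nonincreasing index, breaking ties by position in the catalog. A \emph{candidate} is a prefix of one of the $H$ lists with at most $C$ products. The GI policy offers the best candidate, whose revenue we denote by $\ALG$. We study
\[
\Gamma(K,C,H)=\sup_{\text{networks with $H$ heads}}\ \inf_{\alpha,\ N,\ z_1,\dots,z_N}\ \frac{\ALG}{\OPT}.
\]

The original GI policy adds tied products all at once, so it examines a subset of our candidates. The GIP policy of \citet{li2025} maximizes a sum of positive indices, so with our tie-breaking it returns the longest candidate. Our upper bounds on $\Gamma$ therefore apply to both policies. Our lower bounds on $\Gamma$ hold however tied products are ordered.

\begin{remark}[no loss at bounded size]\label{rem}
For each $n$, some one-head network is optimal on all catalogs of at most $n$ distinct products. As in the power-sum argument of \citet{zaheer2017}, let $\varphi_1$ list the monomials of degree at most $n$. By Newton's identities, $(s_1,N)$ determines every one-dimensional projection of the catalog, and hence the catalog up to order. The readout can then mark an optimal assortment. Our hard catalogs also consist of distinct products, so the losses below are due to unbounded size.
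\end{remark}

\section{Theoretical Guarantees}\label{sec:results}

\subsection{Padding}

We first show that the pooled states can be made independent of the products that matter.

\begin{theorem}[Padding]\label{thm:pad}
Fix $\alpha$, $C$ and a pooling network. There exist a vector $s^*=(s_1^*,\dots,s_L^*)$ and a price $\bar r$ with the following property. For every finite list $P$ of products and every sufficiently large $N$, one can append to $P$ exactly $N-|P|$ pairwise distinct products, each priced at most $\bar r$, so that the states of the resulting catalog equal $s^*$.
\end{theorem}

Neither $s^*$ nor $\bar r$ depends on $P$. By (F2), the padding adds at most $\bar r$ to the revenue of any assortment, which is negligible when $P$ is valuable enough. Yet each product $z\in P$ now receives the index $\psi_h(z;s^*,N)$, whatever else $P$ contains. It therefore suffices to understand rankings that are fixed before the catalog is seen.

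\subsection{One Ranking}

\begin{theorem}[Exact ratios]\label{thm:one}
For every $C\ge1$:
\begin{itemize}
\item[(a)] $\Gamma(1,C,1)=\rho_C$, and this value is attained by the index $p_j=r_jv_{1j}/(v_{1j}+\rho_C/C)$.
\item[(b)] For $K\ge2$, $\Gamma(K,C,1)=1/C$, and this value is attained by the index $p_j=R(\{j\})$.
\end{itemize}
\end{theorem}

Both indices can be computed by a single layer of the sum-aggregation family of \citet{li2025}. By Lemma~\ref{lem:cover}(b), these are also the exact ratios of their two-layer class. Thus the optimality in their Corollary 1 fails as soon as a cardinality constraint with $C\ge2$ is imposed.

The constant in (a) comes from one comparison. Let $Y$ be a product that captures nearly all demand at price one. Let $X$ be an expensive, rarely chosen product, $C$ copies of which earn $\rho<1$. If $X$ is ranked first, its copies can crowd out $Y$, and the ratio is $\rho$. If $Y$ is ranked first, it blocks the copies of $X$ even when the catalog has another rarely chosen product worth one. The ratio is then about $1/(1+\rho)$ for large $C$. The two losses are equal at the inverse golden ratio.

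\subsection{Several Rankings}

Suppose $K<C$, and set $q=C/K$ and $\beta=q^{1/H}$. We define the \emph{shifted indices} by
\begin{equation}\label{eq:shift}
b_j=\sum_{k=1}^K\alpha_kr_j\min\{qv_{kj},1\},\qquad
p_j^h=\left\lfloor\frac{\log_\beta b_j-h}{H}\right\rfloor+\frac{r_j}{1+r_j}\quad(h\in[H]).
\end{equation}
Up to a factor of two, $b_j$ is the revenue of $q$ copies of product $j$. Each head places these scores in wide buckets and sorts each bucket by price. The heads differ only in where their buckets begin.

\begin{theorem}[Value of extra rankings]\label{thm:many}
For all $K,C,H\ge1$:
\begin{itemize}
\item[(a)] $\Gamma(K,C,H)\le1/\min\{K,C\}$, with equality if $K\ge C$.
\item[(b)] If $H\ge K$, then $\Gamma(K,C,H)\ge\rho_C/K$.
\item[(c)] If $K<C$, the shifted indices give $\displaystyle\Gamma(K,C,H)\ge\frac1{9K}\Big(\frac KC\Big)^{1/H}$.
\item[(d)] If $H<K<C$, then $\displaystyle\Gamma(K,C,H)\le\frac{12H}{K}\Big(\frac KC\Big)^{1/H}$.
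\end{itemize}
\end{theorem}

For fixed $K$ and $H$, the guarantee stays bounded away from zero as $C\to\infty$ if and only if $H\ge K$. For given $K<C$, it takes at most $\min\{K,\lceil\log_2(C/K)\rceil\}$ heads to come within a factor of 18 of what any number of heads can achieve. The policy evaluates at most $HC$ nonempty assortments and requires no training.

All upper bounds in Theorems~\ref{thm:one} and~\ref{thm:many} hold even if the products are pairwise distinct and the $\alpha_k$ are pairwise distinct. In such an instance, one round of the Weisfeiler--Lehman test separates all nodes. The instance is therefore \emph{unfoldable}, which is the condition in the finite-sample representation theorem of \citet{li2025}.

\section{Concluding Remarks}\label{sec:conc}

Over all catalog sizes, the best guarantee of a single ranking from a pooling network is attained by a closed-form index. Additional depth or width cannot improve it, whereas additional rankings can. A practical use of this finding is to run our indices alongside a trained network and keep the best candidate. Doing so never lowers revenue and supplies the guarantees above.

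Our results concern the worst case. The hard catalogs may be very large and have widely spread parameters, so they do not contradict the experiments of \citet{li2025}. The upper bounds do not cover local search, max pooling, pairwise attention between products, or sum aggregation with three or more layers. We also leave open the factor of order $H$ between parts (c) and (d) of Theorem~\ref{thm:many}, and the exact constant when $H\ge\max\{K,2\}$ and $K<C$.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:cover}}

For (a), we show by induction that after layer $l$ the hub features are functions of $s_1,\dots,s_l$, and the features of product $j$ are a function of these states and of $z_j$, continuous in $z_j$. This is clear for $l=0$.

In layer $l$, let $m_j$ be one coordinate of the message from product $j$ to one hub. Given $s_1,\dots,s_{l-1}$, it is a continuous function of $z_j$. The hub receives
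\[
\frac{N^{-1}\sum_jm_je^{m_j}}{N^{-1}\sum_je^{m_j}} .
\]
Let $\varphi_l$ list $m_je^{m_j}$ and $e^{m_j}$ for all hubs and coordinates. The new hub features are then functions of $s_1,\dots,s_l$. We set the ratio to zero at states with a zero denominator, which no catalog produces. The new features of product $j$ depend continuously on its old features, its edge features and the old hub features. This completes the induction.

For (b), the hub features after the first layer are functions of sums of continuous functions of the $z_j$, and hence of $Ns_1$ for a suitable $\varphi_1$. The output at product $j$ after the second layer depends only on these features and on $z_j$. For (c), concatenate the messages of the networks round by round. \qed

\section{Proof of Theorem~\ref{thm:pad}}

\textbf{Step 1: The target states.} Given $s_1^*,\dots,s_{l-1}^*$, define the continuous map
\[
\Phi_l(z)=\big(\varphi_1(z),\ \varphi_2(z;s_1^*),\ \dots,\ \varphi_l(z;s_1^*,\dots,s_{l-1}^*)\big),
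\]
and let $D_l=\conv\Phi_l(\mathcal Z)$. We choose $s_l^*$ so that $(s_1^*,\dots,s_l^*)$ lies in the relative interior of $D_l$. This is possible for $l=1$, because a nonempty convex set in finite dimension has a nonempty relative interior. For $l>1$, dropping the last block of coordinates maps $D_l$ onto $D_{l-1}$. A linear map sends the relative interior of a convex set onto the relative interior of its image \citep[Theorem 6.6]{rock}, so $s_l^*$ exists.

Let $\Psi=\Phi_L-s^*$. If a catalog satisfies $\sum_j\Psi(z_j)=0$, then induction on $l$ gives $s_l=s_l^*$ for all $l$. It therefore suffices to make this sum vanish. Let $E$ be the linear span of $\Psi(\mathcal Z)$. If $E=\{0\}$, any padding works. Otherwise, $0$ is an interior point of $\conv\Psi(\mathcal Z)$ in $E$.

\textbf{Step 2: Anchor products.} Take a small full-dimensional simplex around $0$ inside $\conv\Psi(\mathcal Z)$, and write each vertex as a finite convex combination of values of $\Psi$. This gives products $a_1,\dots,a_J$ such that $0$ is interior to $\conv\{\Psi(a_i)\}$ in $E$. Equivalently, $\max_i\langle y,\Psi(a_i)\rangle>0$ for every unit vector $y\in E$. By compactness of the unit sphere and continuity of $\Psi$, this survives small changes in the $a_i$. We may thus assume that their prices are strictly increasing. Let $\bar r$ be the price of $a_J$.

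An interior point of the hull is a convex combination of the $\Psi(a_i)$ with strictly positive weights, and the $\Psi(a_i)$ affinely span $E$. Hence there are a closed ball $U\subset E$ centered at $0$, of positive radius, and affine functions $\omega_i$ such that
\[
\omega_i(u)>0,\qquad\sum_i\omega_i(u)=1,\qquad\sum_i\omega_i(u)\Psi(a_i)=u\qquad(u\in U).
\]
None of these choices involves $P$.

\textbf{Step 3: A continuous family of paddings.} Let $\xi:[1,J]\to\mathcal Z$ be the piecewise linear path with $\xi(i)=a_i$. Let $e$ be the unit vector in the coordinate $v_1$. Put $n=N-|P|$, $\Omega_i=\omega_1+\dots+\omega_i$ with $\Omega_0=0$, and $\chi(x)=\min\{1,\max\{0,x\}\}$. For $\ell\in[n]$ and $u\in U$, define
\[
t_\ell(u)=1+\sum_{i=1}^{J-1}\chi\big(\ell-n\Omega_i(u)\big),\qquad
z_\ell(u)=\xi(t_\ell(u))+\frac{\ell}{n^2}\,e .
\]
These $n$ products depend continuously on $u$ and are priced at most $\bar r$. They are pairwise distinct: two of them with the same price have the same $t_\ell$, and then they differ in $v_1$.

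If $n\Omega_{i-1}(u)+1\le\ell\le n\Omega_i(u)$, then $t_\ell(u)=i$, so $z_\ell(u)$ is within $1/n$ of $a_i$. The number of such $\ell$ lies between $n\omega_i(u)-2$ and $n\omega_i(u)$. Over all $i$, this accounts for all but at most $2J$ indices. All the products lie in the compact set $\xi([1,J])+[0,1]e$, on which $\Psi$ is bounded. Therefore the continuous maps
\[
F_n(u)=\frac1n\Big(\sum_{z\in P}\Psi(z)+\sum_{\ell=1}^n\Psi(z_\ell(u))\Big)\in E
\]
converge to $\sum_i\omega_i(u)\Psi(a_i)=u$, uniformly on $U$, as $n\to\infty$.

\textbf{Step 4: Exact cancellation.} For every large $n$, the map $u\mapsto u-F_n(u)$ sends $U$ into itself. By Brouwer's theorem it has a fixed point $u$, and then $F_n(u)=0$. The products $z_1(u),\dots,z_n(u)$ are the required padding. \qed

\section{Tools for the Upper Bounds}

\subsection{Reduction to Fixed Orders}

Let $I$ be a finite set of \emph{kinds}. Consider a function $f\ge0$ on the count vectors $n\in\mathbb Z_{\ge0}^I$ with $\sum_in_i\le C$. We call $f$ \emph{$K$-realizable} if it is a pointwise limit of functions of the following form: fix proportions for $K$ types and one product of each kind, and map $n$ to the revenue of offering $n_i$ copies of each kind $i$.

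In verifying realizability, we may use fewer than $K$ types, since a type can be split into identical ones. The weights $\alpha_k$ also need not sum to one, since the normalization can be absorbed into the prices.

A \emph{stock} is a vector $m\in\{0,\dots,C\}^I$. Let $f^*(m)$ be the maximum of $f$ over the count vectors $n\le m$. A strict order $\sigma$ on $I$ lists the stock kind by kind. Let $f_\sigma(m)$ be the maximum of $f$ over the prefixes of this list with at most $C$ entries.

\begin{lemma}\label{lem:red}
Let $f$ be $K$-realizable. Suppose that for all strict orders $\sigma_1,\dots,\sigma_H$ on $I$, some stock $m$ satisfies $f^*(m)>0$ and $\max_hf_{\sigma_h}(m)\le\gamma f^*(m)$. Then $\Gamma(K,C,H)\le\gamma$, even over instances with distinct products and distinct $\alpha_k$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. There are finitely many count vectors, and revenue is continuous in all parameters. So we can choose $\alpha$ with distinct entries, and disjoint sets $Q_i\subset\mathcal Z$ for $i\in I$, each of $2^{H|I|}C$ products, with the following property. Every set of at most $C$ products from $Q=\bigcup_iQ_i$, with $n_i$ of them in $Q_i$, has revenue within $\eta$ of $f(n)$.

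\textbf{Step 1: Fixing the indices.} Take any network, and let $s^*$ and $\bar r$ be given by Theorem~\ref{thm:pad} for this $\alpha$. Multiply all prices in $Q$ by a number $\kappa\ge\bar r/\eta$ so large that they all exceed $\bar r$. Choose one $N$ that is large enough for every subset of $Q$, and fix an enumeration of $Q$. Sorting by $\psi_h(\cdot\,;s^*,N)$, with ties broken by the enumeration, gives a strict order $\succ_h$ on $Q$. If $P\subseteq Q$ is listed in enumeration order and padded to size $N$, then head $h$ orders $P$ by $\succ_h$.

\textbf{Step 2: Separating the kinds.} Given two disjoint sets of even size in a strict order, we can keep half of each so that one kept half entirely precedes the other. To do so, scan the order until half of one set has appeared. Keep that half and the last half of the other set.

Apply this operation for every pair of kinds and every head. Each $Q_i$ is halved $H(|I|-1)$ times, so it retains at least $C$ products. The remaining sets are not interleaved under any $\succ_h$. Hence $\succ_h$ induces a strict order $\sigma_h$ on $I$.

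\textbf{Step 3: The hard catalog.} Take the stock $m$ given by the hypothesis. Let $P$ contain $m_i$ remaining products of each $Q_i$, and pad it to size $N$. All products in this catalog are distinct. If $S$ is a candidate of head $h$, then $S\cap P$ is a prefix of $P$ under $\succ_h$. By (F2),
\[
R(S)\le R(S\cap P)+\bar r\le\kappa\big(\gamma f^*(m)+2\eta\big),
\]
whereas $\OPT\ge\kappa(f^*(m)-\eta)$. Since $f^*$ takes finitely many positive values, letting $\eta\to0$ proves the lemma.
\end{proof}

\subsection{Layered Revenue Functions}

Divide at most $K$ customer types among levels $1,\dots,D$. Give each kind a \emph{home} type and a \emph{value} $w>0$. The level of a kind is the level of its home. For an assortment, let $\nu_k$ be the number of offered products with home $k$, and let $W_k$ be their total value. For a parameter $d>0$, set $f(0)=0$ and otherwise
\begin{equation}\label{eq:layer}
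f(n)=\sum_{k\text{ at level }i_0}\frac{W_k}{d+\nu_k},\qquad\text{where $i_0$ is the lowest level of an offered product.}
\end{equation}
Thus a single product cancels the revenue of all products at higher levels.

\begin{lemma}\label{lem:layer}
The function \eqref{eq:layer} is $K$-realizable.
\end{lemma}

\begin{proof}
Give each type at level $i$ the weight $\varepsilon^i$. A kind with home $k$ and value $w$ has price $w/\alpha_k$. Its attraction value is $1/d$ for type $k$, $\varepsilon^{-D}$ for types at higher levels, and $\varepsilon^D$ for all other types. For every type $k$ and every price $r$ in use, $\alpha_kr=O(\varepsilon^{1-D})$.

Consider a type $k$ at a level above $i_0$. The denominator of $R_k$ is at least $\varepsilon^{-D}$. A product at a level below that of $k$ has $\alpha_kr=O(\varepsilon)$, so it contributes $O(\varepsilon)$ to $\alpha_kR_k$. Every other product has attraction value $O(1)$, so it contributes $O(\varepsilon^{1-D}\varepsilon^D)$. Hence $\alpha_kR_k\to0$ as $\varepsilon\to0$.

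Now consider a type $k$ at a level at most $i_0$. Each offered product with another home has attraction value $\varepsilon^D$. It adds $O(\varepsilon)$ to the numerator and to the denominator of $\alpha_kR_k$. Hence $\alpha_kR_k\to(W_k/d)/(1+\nu_k/d)$, which is zero if $k$ is below level $i_0$.
\end{proof}

\begin{lemma}\label{lem:ladder}
Let $g\in[C]$ satisfy $gH<K$, and let $\mu=\lfloor C/g\rfloor$. For all $d>0$, $\beta\ge1$ and $\lambda>1$,
\[
\Gamma(K,C,H)\le\gamma:=\frac{d+\mu}{g\mu}\left(\frac{H\lambda\beta^{H-1}}{d}+\frac{\mathbf 1\{H\ge2\}}{\beta}\right).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:layer} with $g$ types at each level $i\in[H]$ and one type at level $H+1$. For each \emph{stage} $t\in\{0,\dots,T\}$ and each type at a level $i\le H$, create a kind with that home and with value $w_i(t)=\lambda^{-t}\beta^{1-i}$. Create one more kind $\star$ at level $H+1$, with value $w_\star=(\lambda-1)/d$. Choose $T$ so large that $H\lambda^{-T}/d\le\gamma w_\star/(d+1)$.

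Fix $H$ strict orders on the kinds. The \emph{favorite} of an order at stage $t$ is its first kind among $\star$ and the kinds of stage $t$. We construct a stock as required by Lemma~\ref{lem:red}.

\textbf{Case 1: No order ever has favorite $\star$.} Stock $C$ copies of $\star$ and one copy of each stage-$T$ favorite. Each list begins with a favorite, which cancels $\star$. So every prefix has $f\le H\lambda^{-T}/d$, while $f^*\ge w_\star/(d+1)$. The choice of $T$ gives the required inequality.

\textbf{Case 2: Some order has favorite $\star$ at some stage.} Let $t$ be the first such stage. At most $H-1$ orders have another favorite at stage $t$. Hence some level $i\in[H]$ contains no stage-$t$ favorite. The stock consists of:
\begin{itemize}
\item $C$ copies of $\star$ and of each stage-$t$ kind at a level at least $i$, which we call the \emph{bulk} kinds;
\item one copy of each stage-$t$ favorite at a level below $i$;
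\item if $t>0$, one copy of each kind that is the stage-$(t-1)$ favorite of an order whose stage-$t$ favorite is $\star$.
\end{itemize}
Offering $\mu$ copies of each of the $g$ stage-$t$ kinds at level $i$ shows that
\begin{equation}\label{eq:fstar}
f^*\ge\frac{g\mu}{d+\mu}\,w_i(t).
\end{equation}

There are at most $H$ single copies. Together they contribute at most $H\lambda w_1(t)/d$ to $f$, and at most $H/d$ if $t=0$. A prefix with at most $C$ entries meets no bulk kind other than the first one in its order. The copies of that kind together contribute at most the value of the kind. There are three possibilities for the stage-$t$ favorite of an order.
\begin{itemize}
\item It is at a level below $i$. Then it precedes and cancels every bulk kind.
\item It is at a level in $\{i+1,\dots,H\}$, which requires $H\ge2$. Then it is the first bulk kind, and it contributes at most $w_i(t)/\beta$.
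\item It is $\star$. Then $\star$ is the first bulk kind. If $t>0$, minimality of $t$ implies that the stage-$(t-1)$ favorite of this order precedes and cancels $\star$. If $t=0$, the prefix has $f\le H/d+w_\star\le H\lambda/d$.
\end{itemize}
In all cases, $f\le H\lambda w_1(t)/d+\mathbf 1\{H\ge2\}\,w_i(t)/\beta$. Since $w_1(t)\le\beta^{H-1}w_i(t)$, inequality \eqref{eq:fstar} shows that this is at most $\gamma f^*$. Lemmas~\ref{lem:red} and~\ref{lem:layer} finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:one}}

\subsection{One Customer Type}

Write $\rho=\rho_C$, $c=\rho/C$ and $v_j=v_{1j}$. If $C=1$, the index equals $R(\{j\})$ and the policy is optimal. Assume $C\ge2$, so that $\rho<1$.

\textbf{Lower bound.} Let $S^*$ be an optimal assortment and let $T=\rho\,\OPT$. The definition of $p_j$ and (F1) give
\begin{align}
&p_j-t\ \text{ has the same sign as }\ v_j(r_j-t)-ct,\label{eq:sign}\\
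&\textstyle\sum_{j\in S^*}v_j(r_j-t)\ge\OPT\quad\text{for all }t\le\OPT.\label{eq:opt}
\end{align}
Let $\tau$ be the $C$-th largest index, with $\tau=0$ if $N<C$. We find a candidate $A$ with $R(A)\ge T$.

\emph{Case 1: $\tau\ge\OPT$.} Let $A$ be the first $C$ products, and let $V=\sum_{j\in A}v_j$. Summing $r_jv_j\ge\tau(c+v_j)$ over $A$ gives $R(A)\ge\tau(\rho+V)/(1+V)\ge\rho\tau\ge T$.

\emph{Case 2: $T<\tau<\OPT$.} Again let $A$ be the first $C$ products. By \eqref{eq:sign}, $v_j(r_j-\tau)$ is at least $c\tau>0$ on $A$ and at most $c\tau$ outside $A$. Since $|S^*|\le|A|$, it follows that
\[
\sum_{j\in A}v_j(r_j-\tau)\ge\sum_{j\in S^*}v_j(r_j-\tau)\ge\OPT>\tau .
\]
By (F1), $R(A)>\tau>T$.

\emph{Case 3: $\tau\le T$.} The set $A=\{j:p_j>T\}$ is a candidate. Let $n=|S^*\setminus A|$. By \eqref{eq:sign} and \eqref{eq:opt},
\[
\sum_{j\in A}v_j(r_j-T)\ge\sum_{j\in S^*\cap A}v_j(r_j-T)\ge\OPT-ncT .
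\]
If $n=C$, the middle sum is empty and $\OPT\le\rho T$, which is impossible. So $n\le C-1$. By \eqref{eq:rho}, the right side is then at least $\big(1-(1-1/C)\rho^2\big)\OPT=T$. By (F1), $R(A)\ge T$.

\textbf{Upper bound.} Take three kinds $X$, $W$ and $Y$, with $(r,v)$ equal to $(c/\varepsilon,\varepsilon)$, $(1/\varepsilon,\varepsilon)$ and $(1,1/\varepsilon)$, respectively. As $\varepsilon\to0$, the revenue tends to
\[
f(n)=\begin{cases}1&\text{if }n_Y\ge1,\\ n_W+c\,n_X&\text{if }n_Y=0.\end{cases}
\]
Fix a strict order on the kinds. If $X$ precedes $Y$, stock $C$ copies of $X$ and one of $Y$. Every prefix with at most $C$ entries has $f\le\rho$, while $f^*=1$.

If $Y$ precedes $X$, stock one $W$, one $Y$ and $C-1$ copies of $X$. A prefix that contains $X$ also contains $Y$, so every prefix has $f\le1$. On the other hand, $f^*=1+(C-1)c=1/\rho$ by \eqref{eq:rho}. Lemma~\ref{lem:red} gives $\Gamma(1,C,1)\le\rho$.

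\subsection{Two or More Customer Types}

By (F2), $\OPT\le C\max_jR(\{j\})$. So under the index $R(\{j\})$, the first product alone earns at least $\OPT/C$. For the upper bound, Lemma~\ref{lem:ladder} with $H=g=1$ gives
\[
\Gamma(K,C,1)\le\frac{\lambda(d+C)}{Cd}.
\]
Let $\lambda\to1$ and $d\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:many}}

\subsection{Parts (a), (b) and (d)}

For (a), use \eqref{eq:layer} with one level of $g=\min\{K,C\}$ types, each the home of one kind of value one. Stock $C$ copies of each kind. A prefix with at most $C$ entries contains at most one kind, so it has $f\le1$. Offering one copy of each kind gives $f^*\ge g/(d+1)$. Apply Lemma~\ref{lem:red} and let $d\to0$. If $K\ge C$, the index $R(\{j\})$ attains the bound.

For (b), let head $k$ use the index of Theorem~\ref{thm:one}(a) for type $k$. Then
\[
\ALG\ge\rho_C\max_k\ \max_{|S|\le C}\alpha_kR_k(S)\ge\rho_C\,\OPT/K .
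\]

For (d), the case $H=1$ follows from Theorem~\ref{thm:one}(b). For $H\ge2$, take $g=\lfloor(K-1)/H\rfloor\ge1$, so that $gH<K\le2gH$. Then
\[
\mu=\lfloor C/g\rfloor\ge H\lfloor C/K\rfloor\ge H\max\{1,\ C/(2K)\}.
\]
Apply Lemma~\ref{lem:ladder} with $d=\mu$ and $\beta=(\mu/H)^{1/H}\ge1$, and let $\lambda\to1$. This gives
\[
\Gamma(K,C,H)\le\frac4{g\beta}\le\frac{8H}K\Big(\frac{2K}C\Big)^{1/H}\le\frac{12H}K\Big(\frac KC\Big)^{1/H}.
\]

\subsection{Part (c)}

Here $q=C/K>1$ and $\beta=q^{1/H}$, as in \eqref{eq:shift}. Put $y_{kj}=\alpha_kr_j\min\{v_{kj},1/q\}$, so that $b_j=q\sum_ky_{kj}$. Let $B=\max_jb_j$ and $m_0=\lfloor\log_\beta B\rfloor$. For $i=0,\dots,H$, define
\[
\theta_i=\beta^{m_0+1-i},\qquad A_i=\{j:b_j\ge\theta_i\}.
\]
Then $A_0$ is empty, and each of $A_1,\dots,A_H$ contains the products with $b_j=B$.

\textbf{Step 1: Some head lists $A_i$ first, by nonincreasing price.} Let $i\in[H]$ and $m=m_0+1-i$, and take $h\equiv m\pmod H$. On $A_i$ we have $m\le\log_\beta b_j<m_0+1\le m+H$. So the floor in \eqref{eq:shift} equals $(m-h)/H$ on $A_i$ and is smaller elsewhere. The remaining term lies in $(0,1)$ and increases with the price, which proves the claim.

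When working with $A_i$, we number its products $1,2,\dots$ in this order and write $Y_{kj}=\sum_{l\le j}y_{kl}$. If $\sum_{l\le j}v_{kl}\ge1$, then $R_k([j])\ge r_j/2$. Otherwise, $\alpha_kR_k([j])\ge Y_{kj}/2$. Therefore
\begin{equation}\label{eq:key}
\sum_{k=1}^K\min\{\alpha_kr_j,\ Y_{kj}\}\le2\,\ALG\qquad\text{for all }j\le\min\{|A_i|,C\}.
\end{equation}

\textbf{Step 2: If $|A_i|\ge C$, then $\theta_i\le4\,\ALG$.} Call a pair $(k,j)\in[K]\times[C]$ \emph{light} if $Y_{kj}\le\alpha_kr_j$, and \emph{heavy} otherwise. For fixed $k$, apply \eqref{eq:key} at the last light pair, if there is one. This shows that the sum of $y_{kj}$ over the light pairs of type $k$ is at most $2\,\ALG$. For fixed $j$, use $y_{kj}\le\alpha_kr_j/q$ and \eqref{eq:key}. This shows that the sum of $y_{kj}$ over the heavy pairs of product $j$ is at most $2\,\ALG/q$. Adding all pairs,
\[
K\theta_i=\frac{C\theta_i}q\le\sum_{j=1}^C\sum_{k=1}^Ky_{kj}\le2K\,\ALG+\frac{2C}q\,\ALG=4K\,\ALG .
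\]

\textbf{Step 3: If $|A_i|<C$, then $\OPT\le K\,\ALG+2K\theta_i$.} Split an optimal assortment into $S'\subseteq A_i$ and $S''$ disjoint from $A_i$. By (F3) and Step 1, $\alpha_kR_k(S')\le\ALG$ for each $k$. This also holds for $i=0$, when $S'$ is empty. Hence $R(S')\le K\,\ALG$.

If $j\in S''$ and $v_{kj}>1/q$, then $\alpha_kr_j=qy_{kj}\le b_j<\theta_i$. By (F2), such products together contribute at most $\theta_i$ to $\alpha_kR_k(S'')$. Each other product contributes at most $\alpha_kr_jv_{kj}=y_{kj}$. Summing over $k$ gives
\[
R(S'')\le K\theta_i+\frac1q\sum_{j\in S''}b_j\le2K\theta_i .
\]
The claim follows from (F2).

\textbf{Conclusion.} Suppose that $|A_i|\ge C$ for some $i$, and take the smallest such $i$, which is at least one. Step 3 for $i-1$ and Step 2 for $i$ give
\[
\OPT\le K\,\ALG+2K\beta\theta_i\le K(1+8\beta)\,\ALG .
\]

Otherwise $|A_H|<C$. Apply \eqref{eq:key} at a product with $b_j=B$. Since $\min\{\alpha_kr_j,Y_{kj}\}\ge y_{kj}$, we obtain $B\le2q\,\ALG$. Hence $\theta_H\le B\beta^{1-H}\le2\beta\,\ALG$, and Step 3 gives $\OPT\le K(1+4\beta)\,\ALG$.

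In both cases $\OPT\le9K(C/K)^{1/H}\ALG$. \qed

\end{document}
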